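# Estimating the influence with κ-grouping constraint by counting clusters

Claude

*Autonomous unpublished manuscript*

**Keywords:** Influence maximization; Group buying; Reverse influence sampling; Percolation clusters

**Abstract.** In online group buying, an influenced customer counts only after joining a group of at least κ like-minded people. Rao et al. (Information Sciences 629, 2023) modeled this on a labeled-faith graph. Their main estimation theorem expresses the expected number of such customers as $\sigma_\kappa(S)=\tau E(\xi_S)$, where $\xi_S$ is an indicator on a random hypergraph and the normalizing constant $\tau$ is assumed positive. Their proof uses a preliminary theorem and three lemmas. We give a one-paragraph proof in the same model that needs no lemma: $\xi_S$ equals 1 exactly when the sampled set is a connected component of the influenced customers. The proof covers every seed set and every live-edge distribution. We also give short proofs of their two hardness results and of their decomposition of the sampled objective into two submodular functions.

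## 1. Introduction

A group-buying coupon can be redeemed only when enough people want the same item and can find one another. A seller who advertises it by word of mouth therefore cares about which people are reached together. Rao et al. [13] turned this into the κ-grouping joining influence maximization (κ-GJIM) problem. Its objective $\sigma_\kappa(S)$ is the expected number of people who end up in groups of size at least κ when the diffusion starts from the seeds $S$.

This objective is #P-hard to compute, so both algorithms of [13] work with random hypergraphs instead. They rest on the identity

$$\sigma_\kappa(S)=\tau E(\xi_S),$$

which is Theorem 5 of [13] and which we take as the main theorem of that paper.

An example shows why it holds. Let four like-minded people form a path $v_1v_2v_3v_4$, and let $\kappa=2$. There are six connected sets of size at least 2, and their sizes add up to $\tau=16$. The sampler draws a set $c$ with probability $|c|/16$, and accepts it if all its members and none of its outside neighbors are influenced. If exactly $v_1,v_2,v_3$ are influenced, then only $\{v_1,v_2,v_3\}$ is accepted. So $\tau$ times the acceptance probability is 3, the number of successful customers. In general, the accepted sets are precisely the components of size at least κ.

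Our contributions are as follows:

1. We prove the identity in one paragraph, directly from the definitions and for every live-edge distribution (Theorem 3).
2. For each fixed $\kappa\ge2$, we derive both hardness results of [13] from one gadget (Theorems 1 and 2).
3. We prove the submodular decomposition of [13] from one equation between minima (Theorem 4).

No result of [13] is used in our proofs. We do not reprove its approximation guarantee (its Theorem 7), which needs more samples than stated when the seeds are chosen from the same samples. Remark 2 gives an example.

Section 2 reviews related work, and section 3 describes the model. Section 4 states the problem and proves its hardness. Section 5 proves the main identity, section 6 treats the decomposition, and section 7 concludes.

## 2. Related work

We discuss two lines of work: sampling methods for influence, and cluster counting in percolation.

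Kempe et al. [8] formulated influence maximization, introduced its live-edge description, and proved NP-hardness from Set Cover. Chen et al. [2] proved that computing the influence is #P-hard from $s$-$t$ connectedness. Section 4 follows these two reductions, as does [13]. Borgs et al. [1] introduced reverse influence sampling. Influence on groups that are fixed in advance was studied by Zhu et al. [16], Nguyen et al. [10] and Pham et al. [11]. The last two works sample a group together with the reverse reachable sets of its members. For non-submodular objectives, Guo et al. [4] combined reverse sampling with the difference-of-submodular method of Iyer and Bilmes [6]. The model, the estimator and the decomposition considered here are due to Rao et al. [13], and we know of no proof of their identity other than their own.

The idea behind our proof is classical in percolation. A connected set is a cluster exactly when it is occupied and its boundary is vacant, so cluster statistics are sums over connected sets, or lattice animals. See Stauffer [14] and Hammond [5], and see Cheng and Ginos [3] for weighting by cluster size in random fields. We claim no novelty for this idea. Our observation is that the estimator of [13] samples one term of such a sum.

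## 3. Model

We restate the model of [13] on a finite set $V$ of people. We write $\chi\{\cdot\}$ for the indicator of a statement.

### 3.1. Grouping on the labeled-faith graph

The **labeled-faith graph** $G^f(V^f,E^f,l)$ is an undirected graph on $V^f\subseteq V$. An edge means that two people are able to group directly, and the label $l(v)$ is the item that $v$ wants. Only people with equal labels group together, so we let $\Gamma$ be $G^f$ with all edges between different labels deleted.

**Definition 1.** A **potential group** is a nonempty set $c\subseteq V^f$ that induces a connected subgraph of $\Gamma$. Its **boundary** $\partial c$ is the set of nodes outside $c$ that have a $\Gamma$-neighbor in $c$.

### 3.2. Integrating grouping with social influence

The diffusion is described by a random directed graph $g$ on $V$, the **live-edge graph**, whose distribution does not depend on the seeds. In the Independent Cascade (IC) model, each influence edge is kept independently with its given probability. Let $r_u$ be the set of nodes that can reach $u$ in $g$, including $u$ itself. Given seeds $S\subseteq V$, the node $u$ is **active** when $S\cap r_u\ne\emptyset$. A **cluster** is the node set of a connected component of the subgraph of $\Gamma$ induced by the active nodes of $V^f$.

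The active nodes of $V^f$ organize themselves into potential groups. A group that is too small keeps inviting active neighbors and merging with neighboring groups for as long as it can. Thus the **final groups** are potential groups that partition the active nodes of $V^f$ and obey the following rule.

> **Stopping rule.** A final group with fewer than κ members has no active node in its boundary.

The grouping process is otherwise arbitrary, and it may be random.

## 4. Problem formulation

**Definition 2 (κ-GJIM [13]).** Let $\kappa\ge2$. A **joiner** is a member of a final group of size at least κ, and $\sigma_\kappa(S)$ is the expected number of joiners for the seeds $S$. Given a budget $k$, the problem is to maximize $\sigma_\kappa(S)$ subject to $|S|=k$.

One gadget gives both hardness results (Theorems 2 and 3 of [13]). The main identity does not depend on them.

Take an IC instance on a node set $W$, and a target set $T\subseteq W$. For each $t\in T$, add $\kappa-1$ new nodes, each with an influence edge of probability 1 from $t$. Call $t$ together with these nodes a *team*. Let $G^f$ be the disjoint union of cliques on the teams, all with one label.

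If $t$ is active, so is its whole team, and the stopping rule makes the team a single group. If $t$ is inactive, its team contains no joiner. The new nodes influence nobody else, so for every $S$,

$$\sigma_\kappa(S)=\kappa\cdot E\big(\text{number of nodes of }T\text{ reachable from }S\cap W\big).\tag{1}$$

**Theorem 1.** *For every fixed $\kappa\ge2$, κ-GJIM under the IC model is NP-hard.*

**Proof.** Given a family of at least $k$ sets with union $T$, it is NP-complete to decide whether $k$ of them cover $T$ [7]. Let $W$ consist of the sets and the elements, with an edge of probability 1 from each set to each of its elements. By (1), the optimum is $\kappa|T|$ exactly when at most $k$ nodes of $W$ reach all of $T$. A chosen element can be replaced by a set containing it, so this happens exactly when a cover exists. □

**Theorem 2.** *For every fixed $\kappa\ge2$, computing $\sigma_\kappa$ under the IC model is #P-hard.*

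**Proof.** Given a directed graph $(W,E')$ and nodes $s,t$, it is #P-complete to compute the number $z$ of subsets of $E'$ that contain a path from $s$ to $t$ [15]. Give each edge of $E'$ probability $1/2$, and let $T=\{t\}$. By (1), $\sigma_\kappa(\{s\})=\kappa z/2^{|E'|}$, which determines $z$. □

## 5. Estimation for the objective

### 5.1. The κ-joining reverse reachable hypergraph

Let $\mathbf C_\kappa$ be the family of potential groups of size at least κ, and let $\tau=\sum_{c\in\mathbf C_\kappa}|c|$. If $\tau=0$, there are no joiners and no sample is defined, so we assume $\tau>0$.

**Definition 3 (κ-JRRH [13]).** Draw $c\in\mathbf C_\kappa$ with probability $|c|/\tau$, and independently draw a live-edge graph $g$. The hypergraph $\mathcal H=\mathcal H_{c,g}$ has the node set

$$V_{\mathcal H}=V\setminus\bigcup_{u\in\partial c}r_u$$

and one hyperedge $r_u$ for each $u\in c$. Put

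$$\xi_S(\mathcal H)=\chi\{S\subseteq V_{\mathcal H}\}\cdot\chi\{S\text{ meets every hyperedge of }\mathcal H\}.$$

As in [13], hyperedges need not lie inside $V_{\mathcal H}$. We count them with multiplicity.

### 5.2. Estimation based on κ-JRRH

**Theorem 3 (Main theorem; Theorem 5 of [13]).** *Suppose $\tau>0$. For every $S\subseteq V$ and every distribution of the live-edge graph,*

$$\sigma_\kappa(S)=\tau E(\xi_S).$$

**Proof.** Fix $g$. A node $u$ is active exactly when $S$ meets $r_u$. So for each $c\in\mathbf C_\kappa$,

$$\xi_S(\mathcal H_{c,g})=1\iff\text{all of }c\text{ is active and none of }\partial c\text{ is}\iff c\text{ is a cluster},$$

where the last step holds because $c$ is connected and any path leaving $c$ enters $\partial c$. Every cluster of size at least κ belongs to $\mathbf C_\kappa$, and $c$ is drawn with probability $|c|/\tau$. Hence

$$\tau E(\xi_S\mid g)=\sum_{c\in\mathbf C_\kappa}|c|\,\chi\{c\text{ is a cluster}\}=\text{the number of nodes in clusters of size at least }\kappa.$$

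These nodes are exactly the joiners: a final group of size at least κ lies inside such a cluster, while a smaller final group is itself a whole cluster by the stopping rule. Now average over $g$. □

**Remark 1.** The proof in [13] goes through individual nodes. It writes the objective as a sum over nodes $v$ (its Theorem 1) and expands $E(\xi_S)$ into products of indicators (Lemma 1). It then shows that $v$ is a joiner exactly when some set containing $v$ satisfies the middle condition above (Lemma 2), and that this set is unique (Lemma 3). Finally, it rearranges a triple sum to eliminate $v$. Recognizing the accepted sets as clusters removes the need to introduce $v$. The existence argument, the uniqueness argument and the rearrangement then disappear, because distinct clusters are disjoint.

Let $\mathbb H$ consist of $\lambda$ independent samples, and put $F_{\mathbb H}(S)=\sum_{\mathcal H\in\mathbb H}\xi_S(\mathcal H)$. By Theorem 3, for each fixed $S$ the variable $F_{\mathbb H}(S)$ is binomial with parameters $\lambda$ and $\sigma_\kappa(S)/\tau$. Thus $\tau F_{\mathbb H}(S)/\lambda$ is an unbiased estimator, and the Chernoff bounds apply to it directly, as in Theorem 6 of [13].

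**Remark 2.** Here $S$ must be fixed before sampling. Theorem 7 of [13] applies the same bounds to seeds computed from $\mathbb H$. It asserts in particular that $\lambda=\lceil C\tau/\kappa\rceil$ samples make a maximizer of $F_{\mathbb H}$ a $(1-\epsilon)$-approximation with probability at least $2\delta-1$, where $C\ge1$ depends only on $\epsilon$ and $\delta$.

For a counterexample, let $k=1$ and let $\Gamma$ consist of $n$ disjoint κ-cliques. Put influence edges of probability 1 in both directions inside each clique and between the first two cliques. A seed in the first two cliques has value $2\kappa$, and any other seed has value κ. There are $\lambda=\lceil Cn\rceil$ samples, each drawing a uniformly random clique, and $F_{\mathbb H}(\{v\})$ counts the draws of cliques reached by $v$.

The first two cliques together receive a bounded expected number of draws. However, when $n$ balls are thrown uniformly into $n$ bins, the fullest bin holds $(1+o(1))\ln n/\ln\ln n$ balls with probability tending to 1 [12]. So, with probability tending to 1, every maximizer of $F_{\mathbb H}$ attains only half the optimum. If the objective is shifted by κ, as in the proof of Theorem 6 of [13], the ratio is $2/3$. In either case the assertion fails for $\epsilon<1/3$, $\delta>1/2$ and large $n$.

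## 6. Difference of two submodularities

The local search algorithm of [13] needs $F_{\mathbb H}$ written as a difference of two submodular functions. For a sample $\mathcal H$ with $m\ge1$ hyperedges, let $d(S)$ be the number of hyperedges that $S$ meets, and let $b(S)=\chi\{S\not\subseteq V_{\mathcal H}\}$. Suppressing the dependence of $m,d,b$ on $\mathcal H$, put

$$\hat F_{\mathbb H}=\sum_{\mathcal H\in\mathbb H}\big(d+\min\{d+b,m\}\big),\qquad \bar F_{\mathbb H}=\sum_{\mathcal H\in\mathbb H}\big(d+b+\min\{d,m-1\}\big).$$

These are the two functions of [13], with their piecewise definitions written as minima.

**Theorem 4 (Theorem 9 of [13]).** *The functions $\hat F_{\mathbb H}$ and $\bar F_{\mathbb H}$ are non-negative, non-decreasing and submodular, and $F_{\mathbb H}=\hat F_{\mathbb H}-\bar F_{\mathbb H}$.*

**Proof.** A sample contributes to $\hat F_{\mathbb H}-\bar F_{\mathbb H}$ the amount

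$$\min\{d,m-b\}-\min\{d,m-1\}=\chi\{b=0\text{ and }d=m\}=\xi_S(\mathcal H).$$

Both $d$ and $d+b$ count the sets in a fixed list that $S$ meets; for $d+b$, append $V\setminus V_{\mathcal H}$ to the hyperedges. For such a function $f$, the gain $\Delta_vf(S)=f(S\cup\{v\})-f(S)$ counts the listed sets that contain $v$ and miss $S$. It is therefore non-negative and non-increasing in $S$. For a constant $q\ge0$, the gain of $\min\{f,q\}$ is

$$\min\big\{\Delta_vf(S),\ \max\{q-f(S),0\}\big\},$$

which has the same two properties. This is the standard truncation argument (see [9]). So every summand is non-negative, non-decreasing and submodular, and hence so are the sums. □

## 7. Conclusions

A κ-JRRH sample tests whether a connected set, drawn with probability proportional to its size, is a cluster of active people. This observation proves the main estimation identity of Rao et al. in one paragraph, for every live-edge distribution. Their hardness results follow from one gadget, and their decomposition follows from truncating coverage functions. The identity concerns a fixed seed set, and a guarantee for seeds chosen from the samples requires a separate bound on the sample size.
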